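# Polynomial-Time Recovery of Many Subgroups from Short Binary Panels with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for subgroup analysis of longitudinal binary data usually require long histories. Algorithms for general mixtures of binary regressions take superpolynomial time as the number of subgroups grows. We remove both limitations in the marginal logistic model with Gaussian covariates independent of membership. Suppose that every subgroup holds at least a fraction $1/L$ of the population, and that the coefficient vectors have separated directions and lengths bounded above and below. We recover the number of subgroups, their proportions and their effects, with sample size and running time polynomial in $L$ and the dimension, in two situations. In the first, some covariate has a common effect bounded away from zero. One visit per subject then suffices, and the serial dependence is arbitrary. In the second, each subject has two visits with independent covariates and a positive semidefinite covariance kernel. With a common effect and at least $\log L$ heterogeneous covariates, we also show that the critical distance between subgroup effects has order $(\log L)^{-1/2}$. Polynomial time suffices at this order. Below it, under unspecified dependence, no estimator succeeds with a number of observations polynomial in $L$.

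**Key words and phrases:** Computational complexity, marginal model, method of moments, mixture of logistic regressions, separation threshold, subgroup identification.

## 1. Introduction

A retailer typically observes very many customers and few purchase decisions from each. Market segmentation assumes that these customers fall into subgroups that respond alike to promotions (Wedel and Kamakura (2012)). Pooling should then reveal subgroup effects that no single history can reveal. We ask whether a feasible computation can achieve this when there are many subgroups and many covariates.

Zhu, Tang and Qu (2021) formulated the problem through a marginal logistic model with both heterogeneous and homogeneous coefficients, fitted by the pairwise fusion of Ma and Huang (2017). They sought to avoid a joint likelihood, a prespecified number of subgroups, and accurate individual estimates. However, their theorem fixes the number of subjects and lets the information on every individual coefficient diverge. It also concerns a local minimizer that need not be the computed one. Later estimating-equation methods (Ito and Sugasawa (2023); Sugasawa and Hui (2026)) likewise iterate from a starting partition.

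Global computational guarantees have come from moment methods. Moments of order at most three recover the span of the coefficient vectors, or the vectors themselves if they are linearly independent (Sun, Ioannidis and Montanari (2014); Sedghi, Janzamin and Anandkumar (2016); Auder, Gassiat and Loum (2021)). The last paper also proves identifiability from three independent visits without linear independence. For $K$ general linear classifiers in dimension $d$ with separation $\delta$, Chen, De and Vijayaraghavan (2022) need time $d^{O(\delta^{-2}\log K)}$ or $(d/\delta)^{O(K)}$. Diakonikolas, Kane and Sun (2023) proved that superpolynomial cost is unavoidable for statistical query algorithms, even at constant separation.

For other models, Liu and Li (2022) and Diakonikolas and Kane (2024) obtained polynomial time by compressing high-order moments one order at a time. Recent polynomial-time results cover positive ReLU networks (Diakonikolas et al. (2026); Zheng (2026)) and mixtures of linear regressions (arXiv:2612.50967). However, compression needs even-order moments with positive weights. A binary response with a symmetric link and no intercept supplies only odd-order moments, in which subgroups can cancel. This cancellation is the source of the lower bound just cited.

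We show that two features of the model of Zhu, Tang and Qu, the homogeneous coefficient and the repeated measurement, each prevent the cancellation. For Gaussian covariates, this has three consequences.

First, all parameters can be estimated at the root-$N$ rate in polynomial time under boundedness and separation conditions (Theorem 1). No starting value or linear independence is needed, and $K$ may exceed $d$. For mixtures of linear classifiers, two observations per subject make the cost polynomial in $1/\delta$ as well (Corollary 1). To our knowledge, these are the first polynomial-time guarantees for arbitrary separated mixtures of many binary regressions.

Second, the separation that we need under a common effect has the optimal order (Theorem 2 and Corollary 2). Under unspecified dependence, neither longer panels nor unlimited computation can lower it.

Third, with a common effect and independent visits, logarithmically many visits recover every membership at fixed separation (Theorem 3). This holds even when no individual estimate exists.

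Several ingredients are borrowed. A coefficient of common sign is a classical identification device in binary choice (Ichimura and Thompson (1998); Gautier and Kitamura (2013)); here it has a computational role. The compression scheme follows Liu and Li (2022) and Diakonikolas and Kane (2024). We give a self-contained version without their exponential loss in the order, but claim no priority for that improvement in view of the recent work above. The lower bound uses moment matching, as Regev and Vijayaraghavan (2017) did for Gaussian mixtures.

Section 2 sets out the model, Section 3 gives the method and its properties, and Section 4 discusses limitations. All proofs appear in the Supplementary Material below.

## 2. A Marginal Subgroup Model Framework

We observe $N$ independent and identically distributed subjects at $n$ visits each, and omit the subject index. A subject has binary responses $y_j$ and covariates $U_j=(X_j^\top,Z_j^\top)^\top\in\mathbb R^d$, where $d=p+q$. Its unobserved membership $G$ satisfies $P(G=k)=w_k$ for $k=1,\dots,K$. The model is

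$$E(y_j\mid U_1,\dots,U_n,\,G=k)=h(X_j^\top\gamma_k+Z_j^\top\alpha)=h(U_j^\top\theta_k),\tag{2.1}$$

where $h(x)=1/(1+e^{-x})$ and $\theta_k=(\gamma_k^\top,\alpha^\top)^\top$. The quantities $K$, $w_k$ and $\theta_k$ are unknown.

Write $s_k=\|\theta_k\|$, $v_k=\theta_k/s_k$ and $\tilde y_j=2y_j-1$. The method uses an integer $L\ge2$ and known bounds $0<a\le1$, $B\ge2$ and $0<\delta\le1$. We assume:

**(C1)** The covariates are independent of $G$, and $U_1\sim N(0,I_d)$.

**(C2)** For all $k$, $w_k\ge1/L$ and $a\le s_k\le B$. For all $k\ne l$, $1-(v_k^\top v_l)^2\ge\delta^2$.

Thus $K\le L$. A known nonsingular covariance reduces to (C1) by regressing $Z_1$ on $X_1$ and standardizing each block. We also require one of the following two conditions.

**(C3)** (Common effect.) $\|\alpha\|\ge a$.

**(C4)** (Two visits.) $U_1$ and $U_2$ are independent $N(0,I_d)$ vectors. With $\eta_j=U_j^\top\theta_k$, we have $\operatorname{cov}(y_1,y_2\mid U_1,U_2,G=k)=\Sigma_k(\eta_1,\eta_2)$ for an unknown function $\Sigma_k$ such that
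$$E\{\Sigma_k(\eta_1,\eta_2)f(\eta_1)f(\eta_2)\}\ge0\quad\text{for every odd polynomial }f.$$

Condition (C3) places no restriction on the dependence between visits. Condition (C4) allows $q=0$. It holds whenever $\Sigma_k$ is a positive semidefinite kernel. Examples are conditional independence, a Gaussian copula with nonnegative parameter, and a random intercept independent of the covariates that preserves (2.1).

Condition (C4) also covers the usual form $\Sigma_k=\rho_k\{h'(\eta_1)h'(\eta_2)\}^{1/2}$, because $h'$ is even. Here $\rho_k$ may have either sign and may depend on $(|\eta_1|,|\eta_2|)$. Some tapering of $\rho_k$ is necessary, since binary responses with these unbounded predictors cannot have a constant nonzero correlation.

For $0<\Delta\le1$, let $\mathcal M(L,\Delta)$ be the set of configurations with
$$w_k\ge1/L,\qquad \|\alpha\|\ge a,\qquad \|\theta_k\|\le B,\qquad \|\gamma_k-\gamma_l\|\ge\Delta\quad(k\neq l).$$
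The component of $\theta_k$ orthogonal to $\theta_k-\theta_l$ has length at least $\|\alpha\|$. Hence the parallelogram spanned by $\theta_k$ and $\theta_l$ has area at least $a\Delta$. Every such configuration therefore satisfies (C2) and (C3) with

$$\delta=a\Delta/B^2.\tag{2.2}$$

## 3. Methodology and Theory

### 3.1. A positive-moment approach

Let $M$ be the smallest odd integer with $M\ge2\delta^{-2}\log(4L)$, and set

$$T=(M+1)^2,\qquad \Lambda=dLMB\exp(\sqrt M/a),\qquad \omega=\Lambda^{-8}.\tag{3.1}$$

Then $M\ge5$, and $|v_k^\top v_l|^M\le1/(4L)$ for $k\ne l$. The Kronecker powers $v_k^{\otimes M}$ are thus nearly orthonormal. Our aim is to find their span without forming vectors of length $d^M$.

We first split a covariate vector into independent pieces. Given $U\sim N(0,I_d)$, draw independent $N(0,I_d)$ vectors $\zeta_1,\dots,\zeta_\nu$ with average $\bar\zeta$. The pieces $\xi_t=U/\sqrt\nu+\zeta_t-\bar\zeta$ are independent $N(0,I_d)$ vectors, and $U=\nu^{-1/2}\sum_t\xi_t$. For a list $\xi=(\xi_1,\dots,\xi_T)$ of pieces, define

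$$J_m(\xi)=\binom Tm^{-1/2}\sum_{t_1<\dots<t_m}\xi_{t_1}\otimes\dots\otimes\xi_{t_m}.$$

Under (C3), split $U_1$ into $2T+1$ pieces, arranged as a single piece $\xi_0$ and two lists $\xi$ and $\xi^*$. For a unit vector $\mathbf e$, put
$$W_m=(-1)^m\,\tilde y_1\,\mathbf e^\top\xi_0 .$$

Under (C4), split $U_1$ into $T+1$ pieces $(\xi_0,\xi)$, and split $U_2$ into $T+1$ pieces $(\xi_0^*,\xi^*)$. Put
$$W_m=\tilde y_1\tilde y_2\quad(m\text{ odd}),\qquad W_m=\tilde y_1\tilde y_2\,\xi_0^\top\xi_0^*/\sqrt d\quad(m\text{ even}).$$

**Proposition 1.** *Assume (C1), (C2), and either (C4), or (C3) with $\min_k\mathbf e^\top v_k\ge a/(2B)$. For $1\le m\le M+1$,*

$$E\{W_mJ_m(\xi)J_m(\xi^*)^\top\}=\sum_{k=1}^K\omega_{km}\,v_k^{\otimes m}(v_k^{\otimes m})^\top,\qquad \omega\le\omega_{km}\le1.\tag{3.2}$$

*Moreover, for any unit vector $\mathbf e$ and any fixed matrix $V$ with $\ell$ orthonormal rows,*

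$$E\|W_mVJ_m(\xi)J_m(\xi^*)^\top V^\top\|_F^2=\ell^2.\tag{3.3}$$

By (3.2), subgroups cannot cancel at any order. By (3.3), the variance depends on the number of retained coordinates and not on the order.

### 3.2. Implementation

We construct matrices $V_0=1$ and $V_m=P_m(V_{m-1}\otimes I_d)$, where $P_m$ has at most $L$ orthonormal rows. Only the $P_m$ are stored. Set $F_0(t)=1$ and, for $m\ge1$,
$$F_m(0)=0,\qquad F_m(t)=F_m(t-1)+P_m\{F_{m-1}(t-1)\otimes\xi_t\}.$$
By induction, $F_m(t)=V_m\sum_{t_1<\dots<t_m\le t}\xi_{t_1}\otimes\dots\otimes\xi_{t_m}$. Therefore

$$\bar J_m(\xi):=(V_{m-1}\otimes I_d)J_m(\xi)=\binom Tm^{-1/2}\sum_{t=1}^TF_{m-1}(t-1)\otimes\xi_t\tag{3.4}$$

has at most $Ld$ entries and costs $O(MTL^2d)$ operations.

Let $H_r$ be the Hermite polynomials, orthonormal under $N(0,1)$. Let $\chi_r$ be a chi variable with $r$ degrees of freedom, and let $\psi(t)=t/\sinh t$. For odd $r$, define
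$$\sigma_r=(-1)^{(r-1)/2}\frac{2^{r/2}\Gamma(r/2)}{\pi\sqrt{r!}},\qquad \kappa_r(s)=E\,\psi(\pi\chi_r/s),\qquad \lambda(s)=\frac{\kappa_{M+2}(s)}{\kappa_M(s)}.$$
If $A$ consists of $d\times d$ blocks $A_{kl}$, let $A[\Xi]$ be the matrix with entries $\operatorname{tr}(A_{kl}\Xi)$.

---

**Algorithm 1.** Divide the subjects into $M+3$ batches of size $N_0=\lfloor N/(M+3)\rfloor$. Step 1, each round of Step 2, and Step 4 use separate batches.

**Step 1** (under (C3) only). Let $\hat\mu$ be the average of $\tilde y_1Z_1$, and set $\mathbf e=(0^\top,\hat\mu^\top)^\top/\|\hat\mu\|$.

**Step 2** (compression). For $m=1,\dots,M+1$, let $\hat A_m$ be the symmetric part of the average of $W_m\bar J_m(\xi)\bar J_m(\xi^*)^\top$. For $m\le M$, let the rows of $P_m$ be eigenvectors for its $L$ largest eigenvalues, or all its eigenvectors if there are fewer than $L$.

**Step 3** (number of subgroups and directions). Write $\hat A=\hat A_{M+1}$.

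- Let $\hat K$ be the number of eigenvalues of $\hat A[I_d]$ exceeding $\omega/4$.
- Let the columns of $Q$ be the corresponding unit eigenvectors, each divided by the square root of its eigenvalue. Put $\hat D=(Q\otimes I_d)^\top\hat A(Q\otimes I_d)$.
- Let $\Xi$ be the symmetric part of a $d\times d$ matrix of independent $N(0,1)$ variables. Let $\hat o_1,\dots,\hat o_{\hat K}$ be unit eigenvectors of $\hat D[\Xi]$.
- Let $\hat v_k$ be a leading unit eigenvector of $(\hat o_k\otimes I_d)^\top\hat D(\hat o_k\otimes I_d)$.

**Step 4** (signs, lengths and proportions). For $r\in\{M,M+2\}$, let $\hat t_{rl}$ be the average of $\tilde y_1H_r(\hat v_l^\top U_1)$, and solve
$$\sigma_r\sum_k(\hat v_l^\top\hat v_k)^r\,x_{r,k}=\hat t_{rl},\qquad l=1,\dots,\hat K.$$
Let $\hat s_k$ minimize $|\lambda(s)-x_{M+2,k}/x_{M,k}|$ over $[a,B]$. Return
$$\hat\theta_k=\operatorname{sign}(x_{M,k})\,\hat s_k\hat v_k,\qquad \hat w_k=|x_{M,k}|/\kappa_M(\hat s_k).$$

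---

If a step is undefined, the output is arbitrary. We count real arithmetic operations, with unit cost for a normal draw and cubic cost for a symmetric eigendecomposition. The function $\lambda$ is increasing by Lemma 1 below, so the last minimization needs only one-dimensional quadrature and bisection to accuracy $1/N$.

### 3.3. Theoretical properties

Below, $C$ denotes a universal constant whose value may change between appearances.

**Theorem 1.** *Assume (2.1), (C1), (C2), and either (C3) or (C4). Let $0<\eta<1$ and $N\ge(\Lambda/\eta)^C$. Algorithm 1 uses at most $(N\Lambda)^C$ operations. With probability at least $1-\eta$, it returns $\hat K=K$ and, after relabeling,*
$$\max_k\big(\|\hat\theta_k-\theta_k\|+|\hat w_k-w_k|\big)\le\frac{(\Lambda/\eta)^C}{\sqrt N}.$$

Accuracy $\epsilon\in(0,1)$ therefore requires sample size and time at most
$$\Big(\frac{dLB}{\delta\eta\epsilon}\Big)^{C}\exp\Big(\frac{C\sqrt{\log L}}{a\delta}\Big).$$
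For fixed $a$ and $\delta$, the exponential factor is $L^{o(1)}$. It remains polynomial in $L$ when $\delta$ has order $(\log L)^{-1/2}$. This factor comes from the smoothness of the logistic link, and disappears for linear classifiers.

**Corollary 1.** *Replace $h$ in (2.1) by the indicator of $(0,\infty)$, and keep the other assumptions. Then Theorem 1 holds for $(K,v_k,w_k)$ with $\Lambda=dLMB/a$, where Step 4 takes $\kappa_r\equiv1$ and $\hat s_k=1$. In particular, a mixture of $\delta$-separated linear classifiers with weights at least $1/L$ is learnable from two observations per subject, with independent standard Gaussian covariates, in time polynomial in $d$, $L$, $1/\delta$ and $1/\epsilon$.*

**Remark 1.** Some condition like (C3) or (C4) is needed, at least for statistical query algorithms. Consider uniform mixtures of $K$ linear classifiers with constant separation and one observation per subject. Diakonikolas, Kane and Sun (2023) show that learning them to total variation error $c/K$ requires queries of tolerance $d^{-\Omega(\log K)}$, or $2^{d^{\Omega(1)}}$ queries.

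This transfers to parameter estimation under the logistic link. A standard logistic variable has the law of $Sg$, where $g\sim N(0,1)$ and $S>0$ are independent (Andrews and Mallows (1974); Stefanski (1991)). Given $(U,\operatorname{sign}(v^\top U))$, replace $U$ by $(U+S\zeta)/\sqrt{1+S^2}$, with an independent $\zeta\sim N(0,I_d)$. The result is a logistic observation with coefficient $v$ and standard Gaussian covariates.

We next show that the order $(\log L)^{-1/2}$ is a property of the problem itself.

**Theorem 2.** *For every $\tau\ge1$ there are $c_\tau>0$ and $L_\tau$ with the following property. Let $L\ge L_\tau$, $p\ge\log L$, $q\ge1$, $\Delta\le c_\tau/\sqrt{\log L}$ and $Nn\le L^\tau$. Let the covariate vectors be independent $N(0,I_d)$, independent of $G$.*

*Then $\mathcal M(L,\Delta)$ contains two configurations with the same $\alpha$ such that, in each, at least $3/5$ of the population has an effect at distance at least $\Delta$ from every effect of the other. The two laws of the complete data are within total variation distance $1/L$ in each of these cases:*

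*(i) $n$ is arbitrary, and the responses have a suitable dependence compatible with (2.1);*

*(ii) $n\le(\log L)^2$, and the responses are independent given $G$ and the covariates.*

Call an estimator *successful* if, with probability at least $2/3$, it returns $K$ and every $\gamma_k$ to within $\Delta/3$. This must hold for every configuration in $\mathcal M(L,\Delta)$ and every dependence compatible with (2.1).

**Corollary 2.** *Fix $a$ and $B$, and take covariates as in Theorem 2. Let $L\to\infty$, with $p\ge\log L$, $q\ge1$, $d\le L^{O(1)}$ and $\Delta=\Delta_L$. An estimator that uses $Nn\le L^{O(1)}$ observations and is successful for all large $L$ exists if and only if*
$$\liminf_{L\to\infty}\Delta_L\sqrt{\log L}>0.$$
*In that case, Algorithm 1 is successful with one visit per subject and $L^{O(1)}$ operations.*

For memberships, run Algorithm 1 on each half of the subjects, and match the two lists of effects by nearest neighbors. Assign each subject to the $k$ minimizing $\sum_j\{y_j-h(U_j^\top\hat\theta_k)\}^2$, using the estimates from the other half.

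**Theorem 3.** *Take a configuration in $\mathcal M(L,\Delta)$, covariates as in Theorem 2, and conditionally independent responses. Define $\delta$ by (2.2). There is $c>0$, depending only on $B$, such that for $N\ge c^{-1}(\Lambda/\eta)^C$ the estimated partition of the $N$ subjects is correct with probability at least $1-2\eta-NL\exp(-cn\Delta^2)$.*

For fixed $a$, $B$, $\Delta$ and $\eta$, polynomially many subjects and $n=O\{\log(dL)\}$ visits thus suffice. When $n\le p$, each subject's data are almost surely perfectly separable. Individual maximum likelihood estimates, the usual input to two-stage clustering, then do not exist.

Finally, a common intercept can be accommodated.

**Proposition 2.** *Assume (C1)–(C3), and add an unknown common intercept $\alpha_0\in[-B,B]$ to the linear predictor in (2.1). After the preprocessing in Section S5, Theorem 1 holds, including for $\alpha_0$, with $\Lambda$ multiplied by a constant depending only on $a$ and $B$.*

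## 4. Discussion

In the Gaussian design, pooling across subjects can replace individual estimation entirely. It needs neither a joint likelihood nor the exact number of subgroups. A common coefficient, or a second visit satisfying (C4), turns a problem with a superpolynomial statistical query lower bound into one solvable in polynomial time.

The results have clear limits. The splitting step uses Gaussian covariates with known covariance, so binary display indicators are not covered. Neither are subgroup-specific intercepts or memberships that depend on the covariates. The polynomial exponents are large and unoptimized, and we make no claim about performance at moderate sample sizes. For independent visits with $n$ much larger than $(\log L)^2$, we have not determined the smallest separation that permits polynomial time.

## Supplementary Material

### S1. Hermite coefficients and proof of Proposition 1

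Let $f_s(x)=2h(sx)-1$, so that $E(\tilde y_1\mid U_1,G=k)=f_{s_k}(v_k^\top U_1)$. Put $b_r(s)=E\{f_s(g)H_r(g)\}$, where $g\sim N(0,1)$.

**Lemma 1.** *For odd $r$, we have $b_r(s)=\sigma_r\kappa_r(s)$, and*
$$\frac1{2r}\le|\sigma_r|\le1,\qquad e^{-\pi\sqrt r/s}\le\kappa_r(s)\le1,\qquad 0\le\kappa_r'(s)\le\frac{\pi\sqrt r}{s^2}.$$
*Moreover, $\lambda'(s)\ge\Lambda^{-C}$ on $[a,B]$.*

*Proof.* The logistic density has characteristic function $\psi(\pi u)$. Fourier inversion gives
$$f_s'(x)=\frac2\pi\int_0^\infty\cos(ux)\,\psi(\pi u/s)\,du.$$
By Gaussian integration by parts,
$$\sqrt{r!}\,b_r(s)=Ef_s^{(r)}(g)=(-1)^{(r-1)/2}\frac2\pi\int_0^\infty u^{r-1}e^{-u^2/2}\psi(\pi u/s)\,du.$$
This is the stated formula. The bounds on $\sigma_r$ follow from $\sigma_1=\sqrt{2/\pi}$ and
$$|\sigma_{r+2}/\sigma_r|=r/\sqrt{(r+1)(r+2)}\in[r/(r+2),1].$$

The bounds on $\kappa_r$ follow from $e^{-t}\le\psi(t)\le1$, Jensen's inequality and $E\chi_r\le\sqrt r$. Next, $\psi'=-\psi\mathcal L$, where $\mathcal L(t)=\coth t-1/t$ increases from $0$ to $1$. This gives the bounds on $\kappa_r'$.

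Let $u$ have density $\psi(\pi u/s)/\kappa_M(s)$ with respect to the law of $\chi_M$. Then $\lambda(s)=E_s(u^2)/M$, and differentiation gives
$$\lambda'(s)=\frac{\pi}{Ms^2}\operatorname{cov}_s\{u^2,\ u\mathcal L(\pi u/s)\}.$$
With an independent copy $u_*$, the covariance equals
$$\tfrac12E_s\big[(u^2-u_*^2)\{u\mathcal L(\pi u/s)-u_*\mathcal L(\pi u_*/s)\}\big].$$
The integrand is nonnegative. It is at least $\mathcal L(1/B)\ge1/(4B)$ when $u_*\in[\sqrt M,\sqrt M+1]$ and $u\in[\sqrt M+2,\sqrt M+3]$.

Each of these intervals has $\chi_M$-probability at least a universal $c>0$, because $\chi_M-\sqrt M$ converges in law to $N(0,1/2)$. Each therefore has tilted probability at least $c\exp\{-\pi(\sqrt M+3)/a\}$. The last claim follows from (3.1). ∎

*Proof of Proposition 1.* Terms of $J_m$ with different index sets are uncorrelated, so $E(J_mJ_m^\top)=I$. Since $\tilde y_j^2=1$, the variable $W_m^2$ depends only on $\xi_0$ and $\xi_0^*$, and has mean one. Independence of the pieces gives (3.3).

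Suppose $U$ is split into $\nu$ pieces and $v$ is a unit vector. For distinct indices $t_1,\dots,t_r$,

$$E(\xi_{t_1}\otimes\dots\otimes\xi_{t_r}\mid v^\top U)=\sqrt{r!}\,\nu^{-r/2}H_r(v^\top U)\,v^{\otimes r}.\tag{S.1}$$

Indeed, multiply either side by a polynomial $f(v^\top U)$ and integrate by parts. Both expectations equal $\nu^{-r/2}Ef^{(r)}(g)\,v^{\otimes r}$, and polynomials are dense in the Gaussian $L^2$ space.

Put $\beta_m=T(T-1)\cdots(T-m+1)/T^m$. Since $m^2\le T$, we have $\beta_m\ge1/2$ and $\{T/(T+1)\}^m\ge1/2$.

*Case (C3).* Condition on $G=k$ and apply (S.1) with $r=2m+1$ and $\nu=2T+1$. This gives the form (3.2), with
$$\omega_{km}=w_k\,(\mathbf e^\top v_k)\,|\sigma_{2m+1}|\,\kappa_{2m+1}(s_k)\;\beta_m\Big(\frac{2T}{2T+1}\Big)^m\frac{\sqrt{(2m+1)!}}{2^m\,m!}\,\frac1{\sqrt{2T+1}}.$$
Because $(2m+1)\binom{2m}{m}\ge4^m$, Lemma 1 yields
$$\omega_{km}\ge\frac{a\exp(-\pi\sqrt{2M+3}/a)}{16LB(2M+3)\sqrt{2T+1}}.$$

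*Case (C4).* Let $r$ be the odd member of $\{m,m+1\}$, and put $g_j=v_k^\top U_j$. Then
$$E(\tilde y_1\tilde y_2\mid U_1,U_2,G=k)=f_{s_k}(g_1)f_{s_k}(g_2)+4\Sigma_k(s_kg_1,s_kg_2).$$
Apply (S.1) to each visit. For even $m$, the factor $\xi_0^\top\xi_0^*$ contracts one pair of indices and contributes $v_k^\top v_k=1$. We obtain (3.2), with
$$\omega_{km}=w_k\binom Tm\frac{r!}{(T+1)^r\,d^{(r-m)/2}}\Big[b_r(s_k)^2+4E\{\Sigma_k(s_kg_1,s_kg_2)H_r(g_1)H_r(g_2)\}\Big].$$
The last expectation is nonnegative because $H_r$ is odd. Hence
$$\omega_{km}\ge\frac{\exp(-2\pi\sqrt{M+2}/a)}{16L\sqrt d\,(T+1)(M+2)^2}.$$

Both lower bounds are at least $\Lambda^{-8}$, since $M\ge5$ and $a\ge e^{-1/a}$. Finally, take $V=(v_k^{\otimes m})^\top$ in (3.3). By Cauchy–Schwarz, $\omega_{km}\le\sum_l\omega_{lm}(v_k^\top v_l)^{2m}\le1$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

Write $x\lesssim y$ for $x\le(\Lambda/\eta)^Cy$. The operation count follows from (3.4) and the matrix sizes.

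*Sampling error.* Condition on the earlier steps. The statistic averaged in any batch has mean squared norm at most $2L^2d^2$. This follows from (3.3) in Step 2, and directly in Steps 1 and 4. By Chebyshev's inequality, with probability at least $1-\eta/2$, every average is within
$$\varepsilon=2Ld\{(M+3)/(\eta N_0)\}^{1/2}\lesssim N^{-1/2}$$
of its conditional mean, in Euclidean or Frobenius norm.

For $k\ne l$, the difference $v_k^\top\Xi v_k-v_l^\top\Xi v_l$ is normal with variance $2\{1-(v_k^\top v_l)^2\}\ge2\delta^2$. Thus, with probability at least $1-\eta/4$,

$$\min_{k\ne l}|v_k^\top\Xi v_k-v_l^\top\Xi v_l|\ge\frac{\eta\delta}{4L^2},\qquad\|\Xi\|_F\le\frac{8d}\eta.\tag{S.2}$$

The rest of the proof is deterministic on these events. It uses a fixed number of conditions of the form $(\Lambda/\eta)^C\varepsilon\le1$, all implied by the assumption on $N$.

*Step 1.* The mean of $\hat\mu$ is $\mu=\alpha\sum_kw_kb_1(s_k)/s_k$. This is a positive multiple of $\alpha$, with norm at least $\Lambda^{-C}$. Hence $\|\hat\mu-\mu\|\le\|\mu\|/2$, which gives $\mathbf e^\top\theta_k\ge\|\alpha\|/2$ for every $k$. Proposition 1 therefore applies.

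*Step 2.* Put $z_{km}=V_mv_k^{\otimes m}$ and $u_{km}=z_{k,m-1}\otimes v_k$, so that $z_{km}=P_mu_{km}$. The conditional mean of $\hat A_m$ is
$$A_m=\sum_k\omega_{km}u_{km}u_{km}^\top .$$
This matrix is positive semidefinite, with rank at most $L$. By Weyl's inequality, every discarded eigenvalue of $\hat A_m$ is at most $\varepsilon$. With $\Pi=I-P_m^\top P_m$, it follows that
$$\omega\|\Pi u_{km}\|^2\le\|\Pi A_m\Pi\|\le2\varepsilon.$$
Since $\|z_{k,m-1}\|^2-\|z_{km}\|^2=\|\Pi u_{km}\|^2$, the losses add over rounds. Writing $z_k=z_{kM}$, we get $1-\|z_k\|^2\le2M\varepsilon/\omega$.

The Gram matrix of the $v_k^{\otimes M}$ has smallest eigenvalue at least $3/4$, by diagonal dominance. It is the sum of the Gram matrix of the $z_k$ and that of the residuals $(I-V_M^\top V_M)v_k^{\otimes M}$. The latter has trace at most $2LM\varepsilon/\omega\le1/4$. So the Gram matrix of the $z_k$ has smallest eigenvalue at least $1/2$.

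*Step 3.* Write $\omega_k=\omega_{k,M+1}$ and
$$A=A_{M+1}=\sum_k\omega_k\,z_kz_k^\top\otimes v_kv_k^\top.$$
The matrix $A[I_d]=\sum_k\omega_kz_kz_k^\top$ has exactly $K$ nonzero eigenvalues, each at least $\omega/2$. For any block matrix $R$, we have $\|R[\Xi]\|_F\le\|R\|_F\|\Xi\|_F$. Thus $\|\hat A[I_d]-A[I_d]\|\le\sqrt d\,\varepsilon<\omega/4$. Consequently $\hat K=K$ and $\|Q\|^2\le4/\omega$.

Put $\tilde o_k=\sqrt{\omega_k}\,Q^\top z_k\in\mathbb R^K$. Since $Q^\top\hat A[I_d]Q=I_K$,
$$\Big\|\sum_k\tilde o_k\tilde o_k^\top-I_K\Big\|\le4\sqrt d\,\varepsilon/\omega.$$
The polar decomposition of the square matrix $(\tilde o_1,\dots,\tilde o_K)$ gives an orthonormal basis $o_1,\dots,o_K$ with $\|\tilde o_k-o_k\|\lesssim\varepsilon$. Hence
$$\|\hat D-D\|_F\lesssim\varepsilon,\qquad D=\sum_ko_ko_k^\top\otimes v_kv_k^\top.$$

Now $D[\Xi]=\sum_k(v_k^\top\Xi v_k)\,o_ko_k^\top$, and its eigenvalues are separated by (S.2). We use the following form of the theorem of Davis and Kahan (1970). If a simple eigenvalue of a symmetric matrix has gap $\Delta_0$, a symmetric perturbation $R$ moves its unit eigenvector by at most $C\|R\|/\Delta_0$, up to sign.

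After relabeling, this gives $\min_\pm\|\hat o_k\pm o_k\|\lesssim\varepsilon$. Since $(o_k\otimes I_d)^\top D(o_k\otimes I_d)=v_kv_k^\top$, a second application gives signs $\varsigma_k$ with
$$\|\hat v_k-\varsigma_kv_k\|\lesssim\varepsilon.$$

*Step 4.* The conditional mean of $\hat t_{rl}$ is $\sigma_r\sum_kw_k\kappa_r(s_k)(\hat v_l^\top v_k)^r$. Because $r$ is odd, the numbers $\varsigma_kw_k\kappa_r(s_k)$ solve the linear system up to a residual $\lesssim\varepsilon$.

The matrix with entries $(\hat v_l^\top\hat v_k)^r$ differs by $\lesssim\varepsilon$ from the matrix with entries $(\varsigma_l\varsigma_kv_l^\top v_k)^r$. The eigenvalues of the latter are at least $3/4$. Since $|\sigma_r|\ge1/(2r)$, we obtain
$$|x_{r,k}-\varsigma_kw_k\kappa_r(s_k)|\lesssim\varepsilon,\qquad r\in\{M,M+2\}.$$
As $w_k\kappa_M(s_k)\ge\Lambda^{-C}$, we have $\operatorname{sign}(x_{M,k})=\varsigma_k$ and $|x_{M+2,k}/x_{M,k}-\lambda(s_k)|\lesssim\varepsilon$. The lower bound on $\lambda'$ gives $|\hat s_k-s_k|\lesssim\varepsilon$. The bounds on $\kappa_M$ and $\kappa_M'$ then give $|\hat w_k-w_k|\lesssim\varepsilon$. This proves Theorem 1. ∎

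For Corollary 1, let $s\to\infty$ in Lemma 1. The odd Hermite coefficients of the sign function are $\sigma_r$. The two lower bounds on $\omega_{km}$ therefore hold without their exponential factors, and are at least $(dLMB/a)^{-8}$. Steps 1–3 are unchanged, and Step 4 gives $|x_{M,k}-\varsigma_kw_k|\lesssim\varepsilon$. For the last assertion, rescale the classifiers to unit length and note that (C4) holds with $\Sigma_k=0$. ∎

### S3. Proofs of Theorem 2 and Corollary 2

We use a standard moment comparison; see Wu and Yang (2020).

**Lemma 2.** *Let two probability measures on a Euclidean ball of radius $\sqrt{m/8}$, centered at zero, have equal moments through degree $m$. Their convolutions with $N(0,I)$ are within total variation distance $2^{-m/2}$.*

*Proof.* Let $\varpi$ be the difference of the measures, $f$ the difference of the convolved densities, and $\phi$ the standard normal density. Then
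$$\int\frac{f^2}\phi=\iint e^{u^\top u_*}\,d\varpi(u)\,d\varpi(u_*)\le4\sum_{j>m}\frac{(m/8)^j}{j!}\le4\cdot2^{-m}.$$
Cauchy–Schwarz gives $\frac12\int|f|\le2^{-m/2}$. ∎

*The two configurations.* Choose a positive integer $\ell$ with $\ell/\log(2e\ell)\ge6(\tau+3)$. Put
$$p_0=\Big\lfloor\frac{\log(L/8)}{\log(2e\ell)}\Big\rfloor,\qquad m=\ell p_0,\qquad R=6\ell\Delta.$$
For large $L$, we have $p_0\le\log L\le p$, $m\ge3(\tau+3)\log L$, $R\le1$ and $(6\ell)^{p_0}\ge L$. The last inequality holds because $6>2e$.

By comparison of volumes, a maximal $\Delta$-separated subset of the radius-$R$ ball in $\mathbb R^{p_0}$ has at least $(6\ell)^{p_0}$ points. Select $L$ of them, $\gamma^1,\dots,\gamma^L$. The polynomials of degree at most $m$ on $\mathbb R^{p_0}$ form a space of dimension
$$\binom{m+p_0}{p_0}\le(2e\ell)^{p_0}\le L/8.$$

Take a vertex $x$ of the nonempty polytope
$$\Big\{x\in[0,1]^L:\ \sum_i(x_i-\tfrac12)f(\gamma^i)=0\ \text{ whenever }\deg f\le m\Big\}.$$
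The set $I=\{i:0<x_i<1\}$ has at most $L/8$ elements. Give $\gamma^i$ mass $x_i+1_I(i)$ in the first configuration, and mass $1-x_i+1_I(i)$ in the second.

The two measures have equal moments through degree $m$. Each has total mass $L/2+|I|\le5L/8$, and every nonzero mass is at least one. After normalization, all nonzero proportions are therefore at least $1/L$.

Each measure gives mass one to at least $L/2-|I|\ge3L/8$ points that the other omits. This proves the assertion about $3/5$ of the population. Pad the points with zeros to length $p$ and take $\|\alpha\|=1$. Both configurations then belong to $\mathcal M(L,\Delta)$.

*The responses.* Let $S$ be the logistic scale variable of Remark 1. For $u>0$, we have $E\exp(-u^2S^2/2)=\psi(\pi u)\le2e^{-\pi u/2}$. Markov's inequality with $u=\pi t/2$ gives

$$P(S^{-2}>t)\le2e^{-\pi^2t/8}\le2e^{-t}.\tag{S.3}$$

Let $X_j^0$ consist of the first $p_0$ coordinates of $X_j$, and let $\gamma$ denote the subject's effect.

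In case (i), put $\bar x=\max_j\|X_j^0\|$ and $\Phi=(\bar x/S)I_{p_0}$. Draw $S$, $W\sim N(0,I_{p_0})$ and $g_1,\dots,g_n\sim N(0,1)$ independently. Set $y_j=1$ if
$$\frac S{\bar x}X_j^{0\top}(\Phi\gamma+W)+Z_j^\top\alpha+S\Big(1-\frac{\|X_j^0\|^2}{\bar x^2}\Big)^{1/2}g_j>0.$$
Given $\gamma$, the covariates and $S$, the left side is the linear predictor plus $S$ times a standard normal variable. Hence (2.1) holds.

In case (ii), draw independent copies $S_1,\dots,S_n$ of $S$, and an independent $W\sim N(0,I_n)$. Let $\Phi$ have rows $X_j^{0\top}/S_j$, and set $y_j=1$ if $S_j(\Phi\gamma+W)_j+Z_j^\top\alpha>0$. These responses are conditionally independent and satisfy (2.1).

In both cases, condition on the covariates and on all auxiliary variables except $W$. This fixes $\Phi$ and leaves the law of $\gamma$ unchanged. The responses are then a function of $\Phi\gamma+W$. The two laws of $\Phi\gamma$ have equal moments through degree $m$, so it remains to bound their supports.

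*The support bound.* Put $t=(2\tau+3)\log L$. In case (i), Gaussian concentration gives $\bar x\le\sqrt{p_0}+\sqrt{2t}\le3\sqrt t$, except with probability $ne^{-t}$. With (S.3), we obtain $\max_i\|\Phi\gamma^i\|\le3Rt$, except with probability $(n+2)e^{-t}$.

In case (ii), Gaussian concentration shows that a standard normal vector $g\in\mathbb R^n$ satisfies
$$\|g\|_4^2\le\{(3n)^{1/4}+\sqrt{2t}\}^2\le6t,$$
except with probability $e^{-t}$. By (S.3), we may couple the scales so that $S_j^{-2}\le1+(g_{1j}^2+g_{2j}^2)/2$, with independent standard normal $g_{1j}$ and $g_{2j}$. Hence $(\sum_jS_j^{-4})^{1/2}\le\sqrt n+6t\le7t$, except with probability $2e^{-t}$. By Cauchy–Schwarz,
$$\|\Phi\gamma^i\|^2\le\Big\{\sum_j(X_j^{0\top}\gamma^i)^4\Big\}^{1/2}\Big(\sum_jS_j^{-4}\Big)^{1/2}\le42R^2t^2$$
for all $i$, except with probability $(L+2)e^{-t}$.

In either case, $\max_i\|\Phi\gamma^i\|\le7Rt$ with probability at least $1-3L^{-\tau-3}$. Since
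$$(7Rt)^2\le\{42\ell(2\tau+3)c_\tau\}^2\log L,$$
a sufficiently small $c_\tau$ makes this at most $m/8$. By Lemma 2, the total variation distance for one subject is at most $3L^{-\tau-3}+2^{-m/2}\le4L^{-\tau-3}$. For $N\le L^\tau$ subjects, it is at most $4L^{-3}\le1/L$. This proves Theorem 2. ∎

For Corollary 2, suppose first that the lower limit is positive. Then (2.2) gives $\sqrt M=O(\log L)$, so $\Lambda=L^{O(1)}$ and Theorem 1 applies.

Otherwise, for every $\tau$, Theorem 2(i) applies for infinitely many $L$. No output is within $\Delta/3$ of both configurations. The two success probabilities therefore sum to at most $1+1/L<4/3$. ∎

### S4. Proof of Theorem 3

If $\|\theta\|,\|\theta_*\|\le B+1$ and $U\sim N(0,I_d)$, then

$$c_B\|\theta-\theta_*\|^2\le E\{h(U^\top\theta)-h(U^\top\theta_*)\}^2\le\|\theta-\theta_*\|^2/16.\tag{S.4}$$

The upper bound uses $h'\le1/4$. For the lower bound, restrict to the event that the projection of $U$ on the span of $\theta$ and $\theta_*$ has length at most one. On that event, $h'\ge h'(B+1)$ between the two predictors.

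By Theorem 1, with probability at least $1-2\eta$, both fits have $\hat K=K$ and error at most $c_1\Delta$. Here $c_1\le1/8$ is a sufficiently small constant depending on $B$. Nearest-neighbor matching is then correct.

Condition on one such fit. Take a subject from subgroup $k$ in the other half, and let $l\neq k$. The variables
$$D_j=\{y_j-h(U_j^\top\hat\theta_l)\}^2-\{y_j-h(U_j^\top\hat\theta_k)\}^2$$
are independent and bounded by one in absolute value. By (S.4),
$$ED_j\ge c_B\|\theta_k-\hat\theta_l\|^2-\|\theta_k-\hat\theta_k\|^2/16\ge\tfrac12c_B\|\theta_k-\theta_l\|^2,$$
and $ED_j^2\le\|\hat\theta_k-\hat\theta_l\|^2/4\le\|\theta_k-\theta_l\|^2$. Bernstein's inequality gives $P(\sum_jD_j\le0)\le\exp(-cn\Delta^2)$. A union bound over subjects and competing subgroups completes the proof. ∎

### S5. Proof of Proposition 2

Here $c'$ and $C'$ depend only on $a$ and $B$. Divide the subjects into three parts.

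On the first part, run Step 1. Integration by parts shows that $E(\tilde y_1Z_1)$ is a positive multiple of $\alpha$, with norm at least $c'$. Hence, with probability at least $1-\eta$, the common value $\bar\alpha=\mathbf e^\top\theta_k$ lies in $[a/2,B]$.

Put $z=\mathbf e^\top U_1$. Exponential tilting gives
$$E(\tilde y_1e^{-tz-t^2/2})=\Psi(\alpha_0-t\bar\alpha),\qquad\Psi(x)=\sum_kw_kE\{2h(s_kg+x)-1\}.$$
The function $\Psi$ is odd, and $c'\le\Psi'\le1/2$ on $|x|\le B+2B^2/a$.

On the second part, estimate this expectation by its sample average for $|t|\le2B/a$. The error process $R(t)$ satisfies
$$E\sup_tR(t)^2\le C'\int E\{R(t)^2+R'(t)^2\}\,dt\le C'/N.$$
Choose $t$ to minimize the absolute sample average over a grid of mesh $N^{-1/2}$. The interval contains $\alpha_0/\bar\alpha$. Thus $\varrho=\alpha_0-t\bar\alpha$ satisfies $|\varrho|\le C'(\eta N)^{-1/2}$, with probability at least $1-\eta$.

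On the third part, retain each subject with probability $\exp\{-(z+2t)^2/2\}$. The retention rate is $e^{-t^2}/\sqrt2$, so at least $c'N$ subjects remain with probability at least $1-\eta$. Among them, $z\sim N(-t,1/2)$. Therefore
$$U^\circ=U_1-z\mathbf e+\sqrt2(z+t)\mathbf e$$
is standard normal and independent of $G$, and the proportions are unchanged. The linear predictor becomes $\varrho+U^{\circ\top}\theta_k^\circ$, where
$$\theta_k^\circ=\{I-(1-2^{-1/2})\mathbf e\mathbf e^\top\}\theta_k .$$
This map shrinks a single direction by the factor $2^{-1/2}$. So (C2) and (C3) hold with $a/\sqrt2$ and $\delta/\sqrt2$, which increases $\Lambda$ to at most $\Lambda^C$.

Run Algorithm 1 on $(U^\circ,y_1)$. Every averaged statistic is $\tilde y_1$ times a function of the covariates and auxiliary noise, with mean squared norm at most $2L^2d^2$. The residual intercept changes $E(\tilde y_1\mid U^\circ,G)$ by at most $|\varrho|/2$. It therefore shifts each mean by at most $Ld|\varrho|$.

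The deterministic argument of Section S2 applies with $\varepsilon+Ld|\varrho|$ in place of $\varepsilon$. Invert the linear map to obtain $\hat\theta_k$, and set $\hat\alpha_0=t\,\mathbf e^\top\hat\theta_1$. Replacing $\eta$ by $\eta/4$ completes the proof. ∎

## References

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *J. R. Stat. Soc. Ser. B* **36**, 99–102.

arXiv:2612.50967. Learning mixtures of linear regressions in polynomial time. Preprint.

Auder, B., Gassiat, E. and Loum, M. A. (2021). Least squares moment identification of binary regression mixture models. *Metrika* **84**, 561–593.

Chen, A., De, A. and Vijayaraghavan, A. (2022). Algorithms for learning a mixture of linear classifiers. *Proc. Mach. Learn. Res.* **167**, 205–226.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

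Diakonikolas, I., Diakonikolas, J., Wang, P. and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

Diakonikolas, I. and Kane, D. M. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Diakonikolas, I., Kane, D. M. and Sun, Y. (2023). SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.

Gautier, E. and Kitamura, Y. (2013). Nonparametric estimation in random coefficients binary choice models. *Econometrica* **81**, 581–607.

Ichimura, H. and Thompson, T. S. (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *J. Econometrics* **86**, 269–295.

Ito, T. and Sugasawa, S. (2023). Grouped generalized estimating equations for longitudinal data analysis. *Biometrics* **79**, 1868–1879.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. In *Proc. 54th ACM Symposium on Theory of Computing*.

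Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *J. Am. Statist. Assoc.* **112**, 410–423.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*.

Sedghi, H., Janzamin, M. and Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. In *Proc. 19th International Conference on Artificial Intelligence and Statistics*.

Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.* **11**, 69–70.

Sugasawa, S. and Hui, F. K. C. (2026). Finite mixtures of generalized estimating equations for clustering multivariate correlated outcomes. arXiv:2609.04960.

Sun, Y., Ioannidis, S. and Montanari, A. (2014). Learning mixtures of linear classifiers. *Proc. Mach. Learn. Res.* **32**, 721–729.

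Wedel, M. and Kamakura, W. A. (2012). *Market Segmentation: Conceptual and Methodological Foundations*. 2nd Edition. Springer, New York.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

Zhu, X., Tang, X. and Qu, A. (2021). Longitudinal clustering for heterogeneous binary data. *Statistica Sinica* **31**, 603–624.
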